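\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[a4paper,total={6.2in,9.2in}]{geometry}
\usepackage[comma,authoryear]{natbib}

\def\bth{{\boldsymbol\theta}}
\def\bvt{{\boldsymbol\vartheta}}
\def\bmu{{\boldsymbol\mu}}
\def\bphi{{\boldsymbol\varphi}}
\def\bpsi{{\boldsymbol\psi}}
\def\bbeta{{\boldsymbol\beta}}
\def\bSig{{\boldsymbol\Sigma}}
\def\bGam{{\boldsymbol\Gamma}}
\def\bb{\mathbf{b}}
\def\be{\mathbf{e}}
\def\bff{\mathbf{f}}
\def\bz{\mathbf{z}}
\def\bZ{\mathbf{Z}}
\def\bR{\mathbf{R}}
\def\dB{\mathbb{B}}
\def\dP{\mathbb{P}}
\def\dR{\mathbb{R}}
\def\dS{\mathbb{S}}
\def\dZ{\mathbb{Z}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
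\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Monitoring GOU processes at arbitrary sampling rates]{Sequential change-point detection for generalized Ornstein-Uhlenbeck processes at arbitrary sampling rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lyu, Nasri and R\'emillard obtained the null limits of two sequential tests for an Ornstein-Uhlenbeck process with periodic drift, under a regularity condition on the drift and a two-sided restriction on the sampling rate. We give a necessary and sufficient condition for each limit when the step tends to zero at an arbitrary rate, and we deduce the optimal rates. We also show that, after a change of regressors, the same limits hold for every Riemann-integrable drift, at every rate, and even for a fixed step.
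\end{abstract}

\maketitle

\section{Introduction}

A monitoring scheme examines observations as they arrive and raises an alarm when they no longer agree with a model fitted to historical data. The subject goes back to \citet{Page}, and the open-ended formulation used here comes from \citet{CSW} and \citet{HHKS}. We consider it for the generalized Ornstein-Uhlenbeck (GOU) process of \citet{DFK}, which reverts to a periodic mean. The historical data are collected on $[0,T]$ with step $\Delta=T/N$. Monitoring stops at the first time $\tau(N)$ at which a detector crosses a boundary, whose shape is set by an exponent $\gamma\in[0,1/2)$. If $H_0$ and $H_1$ denote the absence and the presence of a change, one requires, for a given level $\alpha$, that
\begin{equation}\label{eq:goal}
\dP_{H_0}\{\tau(N)<\infty\}\to\alpha,\qquad \dP_{H_1}\{\tau(N)<\infty\}\to1 .
\end{equation}

\citet{LNR} proposed a detector based on residuals and a detector based on estimators, both computed from the Euler scheme. Their main results, Theorems 4.1 and 4.3, give the limiting false alarm probabilities when $N=\lfloor T^\delta\rfloor$ with $2<\delta<1/\gamma$. Their proofs also use a regularity condition of order $1/2$ on the periodic functions. The bound $\delta>2$ amounts to $N\Delta^2\to0$, which is also assumed for the retrospective tests of \citet{TKU} for ergodic diffusions. The sequential test of \citet{Mih} and the retrospective GOU test of \citet{DFKK} require a continuous record.

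We improve the theorems of \citet{LNR} in three ways. First, assuming only that $T\to\infty$ and $\Delta\to0$, we show that each of their limits holds if and only if an explicit deterministic index tends to $0$. Second, we use this criterion to find the exact conditions on $\delta$. The bound $\delta<1/\gamma$ is never needed. For trigonometric drifts no rate condition is needed at all. For drifts of smoothness $s$ the condition is $\delta>1+1/(2s)$, and for drifts of bounded variation it is $\delta>3/2$. Below these thresholds the false alarm probability can tend to $1$, because the step can resonate with the period. Third, we replace the values of the periodic regressors by weighted averages over the sampling intervals. The resulting tests keep the same critical values and need neither smoothness nor a rate condition. They remain valid when $\Delta$ is fixed.

Two earlier ideas are used. One is to centre a misspecified model at its best approximating parameter, as \citet{KTK} do for time series. Here the sampled process changes with $N$ and is in general not stationary, so this parameter can move during monitoring. Our indices measure that movement. The other idea is that exact conditional means remove the discretization bias, as in \citet{BS}.

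Section \ref{sec:model} recalls the model, and Section \ref{sec:disc} treats its discretization and the estimators. The results on the detectors are in Section \ref{sec:tests}, and the examples of Section \ref{sec:ex} show that the thresholds are optimal. Proofs are in the appendices.

\section{The model and its parameters}\label{sec:model}

We write $\|\cdot\|$ for the Euclidean norm of a vector or a matrix, and $\|g\|_\infty=\sup_t\|g(t)\|$. The first and last coordinate vectors of $\dR^{p+1}$ are $\be_1$ and $\be$, and $J=\be\be^\top$. The letter $C$ denotes constants that do not depend on $N$. The GOU process solves
\begin{equation}\label{eq:sde}
dX_t=\{\bmu^\top\bphi(t)-aX_t\}dt+\sigma dB_t,
\end{equation}
where $B$ is a standard Brownian motion. The parameters $\bth=(\bmu^\top,a)^\top\in\dR^p\times(0,\infty)$ and $\sigma>0$ are unknown.

\begin{assumption}\label{hyp:1}
$X_0$ is independent of $B$, and its law does not depend on $N$.
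\end{assumption}

\begin{assumption}\label{hyp:2}
The known function $\bphi=(\varphi_1,\dots,\varphi_p)^\top$ is $1$-periodic and Riemann integrable on $[0,1]$, with $\varphi_1\equiv1$ and $\int_0^1\bphi\bphi^\top dt=I_p$.
\end{assumption}

No moment of $X_0$ is required. Following \citet{DFK}, set
\[
h(t)=\int_0^\infty e^{-au}\bmu^\top\bphi(t-u)du,\qquad V_t=X_t-h(t),\qquad v=\frac{\sigma^2}{2a}.
\]
The function $h$ is periodic and Lipschitz, with $h'=\bmu^\top\bphi-ah$ almost everywhere, and $dV_t=-aV_tdt+\sigma dB_t$. The matrix
\begin{equation}\label{eq:Sigma}
\bSig=\int_0^1\binom{\bphi(t)}{-h(t)}\binom{\bphi(t)}{-h(t)}^{\!\top}dt+vJ
\end{equation}
is positive definite, and its first row is $(1,0,\dots,0,-\mu_1/a)$.

The regularity of a bounded $1$-periodic function $g$ will be measured in two ways. Let $\cE_m(g)$ be its uniform distance to the trigonometric polynomials of degree at most $m$. Let $\osc(g,I)=\sup_{x,y\in I}\|g(x)-g(y)\|$, and let
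\[
\omega_g(\varepsilon)=\int_0^1\osc\{g,(s-\varepsilon,s+\varepsilon)\}ds
\]
be the averaged modulus of \citet{SP}. As $\varepsilon\to0$, $\omega_g(\varepsilon)$ tends to $0$ if $g$ is Riemann integrable. It is $O(\varepsilon)$ if $g$ has bounded variation, and $O(\varepsilon^s)$ if $g$ is H\"older of order $s\le1$. By Jackson's theorem, $\cE_m(g)=O(m^{-s})$ for $g$ in the H\"older class $C^s$, $s>0$. By Bernstein's theorem, the converse holds for $0<s<1$ \citep[Chapter 7]{DL}.

\section{Estimators for the discretized process}\label{sec:disc}

The process is observed at $t_i=i\Delta$, $i\ge0$, where $\Delta=\Delta_N$, and $T=t_N$. Limits are taken as $N\to\infty$, possibly along a subsequence. For $x>0$, set
\[
\bphi^{(x)}(t)=\int_0^1k_x(u)\bphi(t+\Delta u)du,\qquad k_x(u)=\frac{x^{-u}}{\int_0^1x^{-y}dy}.
\]
This function is continuous and periodic, and its first coordinate is $1$. Let $\rho=e^{-a\Delta}$ and $\bth^\Delta=\frac{1-\rho}{a\Delta}\bth$, and let $\bmu^\Delta$ consist of the first $p$ coordinates of $\bth^\Delta$. Solving \eqref{eq:sde} over one step gives
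\begin{equation}\label{eq:exact}
Y_{N,i}:=\frac{X_{t_i}-X_{t_{i-1}}}{\Delta^{1/2}}=\Delta^{1/2}\big(\bphi^{(\rho)}(t_{i-1})^\top,-X_{t_{i-1}}\big)\bth^\Delta+\epsilon_{N,i}.
\end{equation}
Here $\epsilon_{N,i}$ is independent of the past up to $t_{i-1}$ and has law $N(0,\sigma_\Delta^2)$, with $\sigma_\Delta^2=\sigma^2(1-\rho^2)/(2a\Delta)$.

Since $\rho$ is unknown, we need a preliminary estimator. Let $l$ be the smallest positive multiple of $\lceil T^{1/4}/\Delta\rceil$ such that $\dist(t_l,\dZ)\le T^{-1/2}$. If $\Delta$ is bounded, Dirichlet's approximation theorem gives $T^{1/4}\le t_l=O(T^{3/4})$. The differences $D_i=X_{t_{i+l}}-X_{t_i}$ are almost free of the periodic mean, and we set
\[
\tilde\rho_N=\sum_{i=0}^{N-l-1}D_iD_{i+1}\Big/\sum_{i=0}^{N-l-1}D_i^2,
\]
with $\tilde\rho_N=1$ if this ratio is undefined or not positive.

We regress $Y_{N,i}$ on $\bZ_{N,i}=\Delta^{1/2}(\bff(t_{i-1})^\top,-X_{t_{i-1}})^\top$, with one of two choices:
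\[
\bff=\bphi\quad\text{(\emph{Euler regressors})},\qquad \bff=\bphi^{(\tilde\rho_N)}\quad\text{(\emph{averaged regressors})}.
\]
The first is the choice of \citet{LNR}. For $n\ge N$, set
\[
\bSig_{N,n}=\frac1{t_n}\sum_{i=1}^n\bZ_{N,i}\bZ_{N,i}^\top,\qquad
\hat\bth_n=\bSig_{N,n}^{-1}\frac1{t_n}\sum_{i=1}^n\bZ_{N,i}Y_{N,i}.
\]
Further, let $\hat\epsilon_{N,i}=Y_{N,i}-\bZ_{N,i}^\top\hat\bth_N$ and $\hat\sigma_N^2=N^{-1}\sum_{i\le N}\hat\epsilon_{N,i}^2$. The matrices that we invert are nonsingular with probability tending to $1$; generalized inverses may be used otherwise.

\begin{assumption}\label{hyp:3}
$T\to\infty$, and one of the following holds:
\begin{enumerate}[(i)]
\item $\Delta\to0$;
\item $\Delta$ is fixed, the averaged regressors are used, and the vectors $\bphi^{(\rho)}(t_i)$, $i\ge0$, span $\dR^p$.
\end{enumerate}
\end{assumption}

\begin{remark}
By \eqref{eq:exact}, $\bmu$ is not identifiable if the spanning condition fails. The condition holds for every irrational $\Delta$. Indeed, if $\mathbf{x}^\top\bphi^{(\rho)}$ vanishes at all $t_i$, it vanishes identically by continuity. Its Fourier coefficients are those of $\mathbf{x}^\top\bphi$ times nonzero multiples of $e^{(a+2\pi\mathrm{i}k)\Delta}-1\ne0$. Hence $\mathbf{x}=0$.
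\end{remark}

\subsection{The change-point problem}

Under $H_0$, equation \eqref{eq:sde} holds for all $t\ge0$. Under $H_1$, there is an integer $K_*\ge0$ such that $\bth$ is replaced by $\bth_*=(\bmu_*^\top,a_*)^\top\ne\bth$ after time $t_{N+K_*}$. Both $K_*$ and $\bth_*$ may depend on $N$. Throughout, $\gamma\in[0,1/2)$ is fixed and $\ell_\gamma(s)=\{s/(1+s)\}^\gamma$.

\subsection{Asymptotic behaviour}

For a sequence $x=(x_i)_{i\ge1}$ of numbers, vectors or matrices, put $\av{x}_n=n^{-1}\sum_{i=1}^nx_i$ and
\begin{equation}\label{eq:A}
\cD_K(x)=\frac{T^{1/2}\{\av{x}_{N+K}-\av{x}_N\}}{\ell_\gamma(K/N)},\qquad A_N(x)=\sup_{K\ge1}\|\cD_K(x)\|.
\end{equation}
A function or process $g$ of time is identified with the sequence $g(t_{i-1})$, $i\ge1$. For periodic $g$, we call $A_N(g)$ its \emph{aliasing index}. If $g$ is also Riemann integrable, then $\av{g}_\infty=\lim_n\av{g}_n$ exists for each $\Delta$, by periodicity or by Weyl's equidistribution theorem.

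The error of the regression is $d_N=(\bmu^\Delta)^\top(\bphi^{(\rho)}-\bff)$. Define
\begin{equation}\label{eq:r}
\bpsi=(\bff^\top,-h)^\top,\qquad \bb_N=\{\av{\bpsi\bpsi^\top}_N+vJ\}^{-1}\av{\bpsi d_N}_N,\qquad r_N=d_N-\bpsi^\top\bb_N.
\end{equation}
Thus $r_N$ is the part of $d_N$ that the historical fit does not absorb. For the Euler regressors, all these quantities are deterministic.

Let $\bff^0=\bphi$ for the Euler regressors and $\bff^0=\bphi^{(\rho)}$ for the averaged ones, and define $\bpsi^0$ from $\bff^0$ as in \eqref{eq:r}. Set $\bar\bSig=\bSig$ in case (i) of Assumption \ref{hyp:3}, and $\bar\bSig=\av{\bpsi^0\bpsi^{0\top}}_\infty+vJ$ in case (ii). In both cases, $\bar\bSig$ is positive definite and $\be_1^\top\bar\bSig\be_1=1$. The following two results are proven in Appendix \ref{app:est}.

\begin{proposition}\label{prop:pilot}
Under Assumptions \ref{hyp:1}--\ref{hyp:3}, $\tilde\rho_N-\rho=O_P(T^{-1/2})$.
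\end{proposition}

\begin{proposition}\label{prop:est}
Under Assumptions \ref{hyp:1}--\ref{hyp:3} and $H_0$, we have $\bb_N=o_P(1)$ and
\[
\sup_{n\ge N}\|\bSig_{N,n}-\bar\bSig\|=o_P(1),\qquad \hat\bth_N=\bth^\Delta+\bb_N+O_P(T^{-1/2}),\qquad \frac{\hat\sigma_N}{\sigma_\Delta}=1+o_P(1).
\]
For the Euler regressors, $A_N(\bpsi r_N)=o(T^{1/2})$. For the averaged regressors, $\bb_N=O_P(T^{-1/2})$ and $A_N(\bpsi r_N)=o_P(1)$.
\end{proposition}

The bias of $\hat\bth_N$ may be much larger than $T^{-1/2}$. This alone does not invalidate the tests, because $\cD_K$ vanishes on constant sequences.

\section{Asymptotic properties of the test statistics}\label{sec:tests}

\subsection{Detection based on residuals and on estimators}

For either choice of regressors, the two detectors are
\[
\hat Q(N,K)=\sum_{N<i\le N+K}\hat\epsilon_{N,i},\qquad \hat\bGam(N,K)=T^{1/2}\bSig_{N,N}^{1/2}(\hat\bth_{N+K}-\hat\bth_N).
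\]
With $g_1(N,K)=N^{1/2}(1+K/N)\ell_\gamma(K/N)$ and $c>0$, the stopping times are
\begin{align*}
\tau_{\hat Q}(N)&=\inf\{K\ge1:|\hat Q(N,K)|\ge c\hat\sigma_Ng_1(N,K)\},\\
\tau_{\hat\bGam}(N)&=\inf\{K\ge1:\|\hat\bGam(N,K)\|\ge c\hat\sigma_N\ell_\gamma(K/N)\}.
\end{align*}
When $\Delta\to0$, one may replace $\hat\sigma_N$ by $\sigma$ or by any consistent estimator. With the Euler regressors, these are then the rules of \citet{LNR}. (The scale factor in the second rule is omitted there, but is needed when $\sigma\ne1$.)

Let $\dB_k$ be a standard $k$-dimensional Brownian motion and $\dS^{(k)}=\sup_{0<u\le1}\|\dB_k(u)\|/u^\gamma$. The limits under study are
\begin{align}
\dP_{H_0}\{\tau_{\hat Q}(N)<\infty\}&\to\dP\{\dS^{(1)}\ge c\}\quad\text{for every }c>0,\label{eq:limQ}\\
\dP_{H_0}\{\tau_{\hat\bGam}(N)<\infty\}&\to\dP\{\dS^{(p+1)}\ge c\}\quad\text{for every }c>0.\label{eq:limG}
\end{align}

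\subsection{Detection with the Euler regressors}

Our first theorem, proven in Appendix \ref{app:iff}, determines exactly when the original tests have these limits.

\begin{theorem}\label{thm:iff}
Let Assumptions \ref{hyp:1}, \ref{hyp:2} and \ref{hyp:3}(i) hold, and use the Euler regressors. Then
\[
\eqref{eq:limQ}\iff A_N(r_N)\to0,\qquad\qquad \eqref{eq:limG}\iff A_N(\bpsi r_N)\to0.
\]
If one of these indices tends to infinity, the false alarm probability of the corresponding test tends to $1$ for every $c$.
\end{theorem}

Since the first coordinate of $\bpsi$ is $1$, we have $A_N(r_N)\le A_N(\bpsi r_N)$. The next result, proven in Appendix \ref{app:suff}, gives conditions that can be checked without knowing $\bth$.

\begin{theorem}\label{thm:suff}
In the setting of Theorem \ref{thm:iff}, both \eqref{eq:limQ} and \eqref{eq:limG} hold in each of the following cases:
\begin{enumerate}[(a)]
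\item $T^{1/2}\cE_m(\bphi)\to0$, where $m=\lfloor1/(4\Delta)\rfloor$. This holds at every rate if $\bphi$ is a trigonometric polynomial. It also holds if $\bphi\in C^s$ and $T\Delta^{2s}\to0$.
\item $T^{1/2}\omega_\bphi(\Delta)\to0$. This holds if $\bphi$ has bounded variation and $T\Delta^2\to0$.
\item $1/\Delta$ is an integer.
\item $\omega_\bphi(\varepsilon)=O(\varepsilon^{1/2})$ and $\Delta\in[\Delta^0_N,2\Delta^0_N]\setminus\mathcal X_N$. Here $\Delta^0_N$ is any sequence with $\Delta_N^0\to0$ and $N\Delta_N^0\to\infty$. The exceptional set $\mathcal X_N$, defined in the proof, depends only on $(N,\Delta^0_N,\gamma)$ and fills a fraction $O\{(\Delta_N^0)^{1/4}\}$ of the interval.
\end{enumerate}
\end{theorem}

\begin{remark}
The regularity condition of \citet[Assumption 4]{LNR} is
\[
\sup_i\frac1\Delta\int_{t_{i-1}}^{t_i}\|\bphi(s)-\bphi(t_{i-1})\|ds=O(\Delta^{1/2}).
\]
It implies $\sup_i|r_N(t_i)|=O(\Delta^{1/2})$, so $A_N(\bpsi r_N)=O\{(T\Delta)^{1/2}\}$ by \eqref{eq:Mprop}. Under this condition, Theorem \ref{thm:iff} therefore gives their limits for all $\delta>2$. By part (d), for functions that are H\"older of order $1/2$ or of bounded variation, the limits hold for most steps at every rate.
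\end{remark}

For the residual test and $\delta\ge3/2$, the criterion can be written in terms of $\bphi$ alone. The proof is in Appendix \ref{app:sharp}.

\begin{corollary}\label{cor:free}
In the setting of Theorem \ref{thm:iff}, suppose that $T\Delta^2=O(1)$. Then \eqref{eq:limQ} holds for every $\bth$ if and only if $A_N(\bphi)\to0$.
\end{corollary}

\subsection{Detection with the averaged regressors}

Averaging the regressors removes the need for any of the preceding conditions. The proof is in Appendix \ref{app:iff}.

\begin{theorem}\label{thm:avg}
Let Assumptions \ref{hyp:1}--\ref{hyp:3} hold, and use the averaged regressors. Then \eqref{eq:limQ} and \eqref{eq:limG} hold.
\end{theorem}

\begin{remark}
Any positive estimator based on the historical data and satisfying Proposition \ref{prop:pilot} may be used. In particular, if $T\Delta^2=O(1)$, one can take $\tilde\rho_N=1$. Then $\bff(t_{i-1})$ is the ordinary mean of $\bphi$ over $[t_{i-1},t_i]$.
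\end{remark}

\subsection{Behaviour under the alternative}

The second requirement in \eqref{eq:goal} is addressed next, with the proof in Appendix \ref{app:alt}. There is no condition on $K_*$, and the change may shrink with $N$.

\begin{theorem}\label{thm:alt}
Let Assumptions \ref{hyp:1}--\ref{hyp:3} and $H_1$ hold. Suppose that $\bth_*$ stays in a compact set $\mathcal K\subset\dR^p\times(0,\infty)$ and that $T^{1/2}\|\bth_*-\bth\|\to\infty$. For the Euler regressors, suppose also that $\bth_*$ is fixed or that $A_N(\bpsi r_N)=O(1)$.
\begin{enumerate}[(a)]
\item If $\Delta\to0$, then $\dP\{\tau_{\hat\bGam}(N)<\infty\}\to1$. If, in addition, $|\mu_{1*}/a_*-\mu_1/a|/\|\bth_*-\bth\|$ is bounded away from $0$, then $\dP\{\tau_{\hat Q}(N)<\infty\}\to1$.
\item If $\Delta$ is fixed, then $\dP\{\tau_{\hat\bGam}(N)<\infty\}\to1$, provided that $a_*=a$ or $\Delta\le\Delta_1$. The constant $\Delta_1>0$ depends only on $\bphi$, $\bth$, $\sigma$ and $\mathcal K$.
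\end{enumerate}
\end{theorem}

\section{Examples and optimality of the rates}\label{sec:ex}

We return to the design $N=\lfloor T^\delta\rfloor$, now with any $\delta>1$. When $\Delta$ is very close to $1/q$ for an integer $q$, the sampled phases slide slowly through the period. The Euler error then has a slowly varying mean, which the detectors cannot tell from a change. The next theorem, proven in Appendix \ref{app:sharp}, quantifies this effect.

\begin{theorem}\label{thm:sharp}
Let Assumption \ref{hyp:1} hold, let $p=2$ and $\mu_2\ne0$, and use the Euler regressors. For each of the following classes and thresholds, there is a function $\bphi$ in the class, satisfying Assumption \ref{hyp:2}, with the properties stated below:
\begin{enumerate}[(a)]
\item $\cE_m(\bphi)=O(m^{-s})$ for a given $s>0$, with $\delta_*=1+1/(2s)$;
\item step functions, with $\delta_*=3/2$;
\item continuous functions, with $\delta_*=\infty$.
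\end{enumerate}
For every $1<\delta<\delta_*$, there is a sequence $T\to\infty$ along which the false alarm probabilities of both tests tend to $1$ for every $c$. For $\delta=\delta_*<\infty$, there is a sequence along which \eqref{eq:limQ} and \eqref{eq:limG} both fail.
\end{theorem}

Part (a) with $s=1/2$ shows that $\delta>2$ is optimal under the regularity condition of \citet{LNR} alone. That condition is used in the proof of their Theorem 4.1 but is not listed in its statement. Part (c) shows that it cannot simply be dropped. Table \ref{tab} collects the results.

\begin{table}[ht]
\caption{Exact set of exponents $\delta>1$ for which \eqref{eq:limQ}--\eqref{eq:limG} hold for all $\bphi$ in a class and all $\bth$, when $N=\lfloor T^\delta\rfloor$ and $0\le\gamma<1/2$.}\label{tab}
\centering
\begin{tabular}{lcc}
\hline
Class of $\bphi$ & Euler regressors & Averaged regressors\\
\hline
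Trigonometric polynomials, $C^\infty$ & all & all\\
$\cE_m(\bphi)=O(m^{-s})$ & $\delta>1+1/(2s)$ & all\\
Bounded variation & $\delta>3/2$ & all\\
Continuous, Riemann integrable & none & all\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

When the step tends to zero, aliasing between the step and the period is the only obstacle to the null limits of \citet{LNR}. For trigonometric drifts, including the one in their simulations, their tests are valid at every rate. For general Riemann-integrable drifts, the averaged regressors give the same limits at every rate and for a fixed step, so the existing critical values can be used. Two cases are not treated here: nonconstant steps with a positive limit, and consistency against changes in $a$ when the step is fixed and large.

\appendix

\section{Auxiliary results}

The moment bounds below are derived for a constant $X_0$, on which $C$ may depend. The resulting $o_P$, $O_P$ and weak convergence statements extend to a random $X_0$ by conditioning and dominated convergence, since the limits do not depend on $X_0$. We assume $T\ge1$, and we recall that $\Delta$ is bounded.

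Put $u_K=K/(N+K)$ and $w_K=T^{1/2}(1+K/N)u_K^\gamma$. Then
\begin{equation}\label{eq:w}
w_K\ge T^{1/2}\max\{K/N,(K/N)^\gamma\},\qquad
\cD_K(x)=\frac{\Delta}{w_K}\sum_{N<i\le N+K}x_i-u_K^{1-\gamma}T^{1/2}\av{x}_N.
\end{equation}
Consequently, the seminorm
\[
M_N(x)=T^{1/2}\|\av{x}_N\|+\sup_{K\ge1}\frac{\Delta}{w_K}\Big\|\sum_{N<i\le N+K}x_i\Big\|
\]
satisfies, for every constant $x_*$,
\begin{equation}\label{eq:Mprop}
A_N(x)\le M_N(x-x_*),\qquad T^{1/2}\sup_{n\ge N}\|\av{x}_n\|\le M_N(x)\le2T^{1/2}\sup_i\|x_i\|.
\end{equation}
Since $\min(t_K,1)\le T^\gamma(K/N)^\gamma$, we also get the following bound. If $\sup_i\|x_i\|\le H$ and $\Delta\|\sum_{m<i\le m+n}x_i\|\le\varepsilon t_n+H$ for all $m,n\ge0$, then
\begin{equation}\label{eq:window}
M_N(x)\le2\varepsilon T^{1/2}+2HT^{\gamma-1/2}.
\end{equation}
Finally, $[t_i,t_{i+1}]\subset(s-\Delta,s+\Delta)$ for $t_i<s<t_{i+1}$. Hence, for bounded periodic $g$,
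\begin{equation}\label{eq:osc}
\Delta\sum_{m\le i<m+n}\osc(g,[t_i,t_{i+1}])\le(t_n+1)\omega_g(\Delta).
\end{equation}

\begin{lemma}\label{lem:det}
Let $g$ be $1$-periodic and Riemann integrable, with $\bar g=\int_0^1g$. Put $\eta=\|g\|_\infty T^{\gamma-1/2}$. Then, with an absolute constant $C$:
\begin{enumerate}[(a)]
\item $A_N(g)\le2T^{1/2}\cE_m(g)+C\eta$ whenever $m\le1/(2\Delta)$;
\item $M_N(g-\bar g)\le2T^{1/2}\omega_g(\Delta)+C\eta$;
\item $A_N(g)\le C\eta$ if $1/\Delta$ is an integer;
\item $M_N(g-\av{g}_\infty)=o(T^{1/2})$ if $\Delta$ and $g$ are fixed and $g$ is continuous.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $P$ be a best approximation of degree at most $m$, so that $\|P\|_\infty\le2\|g\|_\infty$. For $0<|k|\le1/(2\Delta)$ and any block of consecutive indices $j$,
\[
\Delta\Big|\sum_je^{2\pi\mathrm{i}kt_j}\Big|\le\frac{\Delta}{|\sin\pi k\Delta|}\le\frac1{2|k|}.
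\]
By the Cauchy-Schwarz inequality and Parseval's identity, $\Delta\|\sum_j\{P(t_j)-\bar P\}\|\le C\|g\|_\infty$. Apply \eqref{eq:window} to $g-\bar P$.

(b) By \eqref{eq:osc}, $\Delta\sum_{m\le i<m+n}g(t_i)$ is within $(t_n+1)\omega_g(\Delta)$ of $\int_{t_m}^{t_{m+n}}g$. This integral is within $2\|g\|_\infty$ of $t_n\bar g$. Apply \eqref{eq:window}.

(c) The sum of $g-\av{g}_{1/\Delta}$ over any $1/\Delta$ consecutive indices is $0$, so \eqref{eq:window} applies with $\varepsilon=0$.

(d) Each function $e^{2\pi\mathrm{i}kt}$ is either constant on the grid or has bounded sums over blocks. Approximating $g$ uniformly by trigonometric polynomials shows that \eqref{eq:window} applies to $g-\av{g}_\infty$ for every $\varepsilon>0$, with some $H=H_\varepsilon$.
\end{proof}

Set $\xi_i=\Delta^{-1/2}\epsilon_{N,i}$. By our convention, $V\xi$ is the sequence $V_{t_{i-1}}\xi_i$.

\begin{lemma}\label{lem:max}
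Let $g$ be a deterministic real sequence, possibly depending on $N$, with $|g_i|\le1$. Under $H_0$, let $x$ be one of $g\xi$, $V\xi$, $gV$, $V^2-v$. Then $EM_N(x)\le C$ and, for $0<\varepsilon<1$,
\begin{equation}\label{eq:tails}
E\sup_{K\le\varepsilon N\text{ or }K\ge N/\varepsilon}\ \frac{\Delta}{w_K}\Big|\sum_{N<i\le N+K}x_i\Big|\le C\varepsilon^{1/2-\gamma},
\end{equation}
where $C$ does not depend on $g$. If $\Delta\sum_{m<i\le m+n}g_i^2\le\varepsilon_N(t_n+1)$ for all $m,n$, where $\varepsilon_N\to0$, then $EM_N(gV)\to0$.
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:cov}
EV_t=V_0e^{-at},\qquad E(V_sV_t)=ve^{-a|t-s|}+(V_0^2-v)e^{-a(s+t)}.
\end{equation}
For jointly Gaussian variables $G_j$ with $m_{jk}=E(G_jG_k)$,
\begin{equation}\label{eq:wick}
E(G_1G_2G_3G_4)=m_{12}m_{34}+m_{13}m_{24}+m_{14}m_{23}-2\prod_{j=1}^4EG_j.
\end{equation}
Thus $|E(V_sV_t)|$ and $|E\{(V_s^2-v)(V_t^2-v)\}|$ are at most $Ce^{-a|t-s|}$. Moreover, $\Delta\sum_{j\ge0}\rho^j\le C$. The sequences $g\xi$ and $V\xi$ are martingale differences, and $E\xi_i^2\le\sigma^2/\Delta$. In all four cases we obtain, for $m<n$,
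\[
E\Big(\Delta\sum_{m<i\le n}x_i\Big)^2\le C\sum_{m<i\le n}\nu_i,
\]
where $\nu_i=\Delta g_i^2$ if $x=gV$, and $\nu_i=\Delta$ otherwise.

A polynomial $Y$ of degree at most $2$ in Gaussian variables satisfies $EY^4\le C(EY^2)^2$ \citep[Theorem 5.10]{Jan}. Hence the fourth moment of each of these sums is at most $C(\sum\nu_i)^2$. Theorem 1 of \citet{Mor} states that such a bound, valid for all $m<n$, also holds for the maximum of the partial sums, up to an absolute factor. Therefore
\[
E\max_{m<k\le n}\Big|\Delta\sum_{m<i\le k}x_i\Big|\le C\Big(\sum_{m<i\le n}\nu_i\Big)^{1/2}.
\]
This bounds the mean of the first term of $M_N(x)$ by $C$. Put $s_j=2^j/N$. By \eqref{eq:w}, the range $2^j\le K<2^{j+1}$ contributes at most $C\min(s_j^{-1/2},s_j^{1/2-\gamma})$ to the mean of the second term. Summing over $j$ gives the first two claims.

For the last claim, the first term and the ranges with $s_j\ge1/T$ gain a factor $C\varepsilon_N^{1/2}$. The remaining ranges contribute $O(T^{\gamma-1/2})$.
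\end{proof}

\section{Proofs for the estimators}\label{app:est}

\subsection{Proof of Proposition \ref{prop:pilot}}

Let $U_i=V_{t_{i+l}}-V_{t_i}$ and $n=N-l$, so that $n/N\to1$. Since $h$ is periodic and Lipschitz, $|D_i-U_i|\le CT^{-1/2}$. By \eqref{eq:cov}, $EU_i^2\le C$ and, for $k\in\{0,1\}$,
\[
E(U_iU_{i+k})=2v\rho^k+O(\rho^{l-1}+\rho^{2i}),\qquad \sum_{j\ge0}\{|E(U_iU_j)|+|EU_j|\}\le\frac C\Delta.
\]
As $t_l\ge T^{1/4}$, the first relation shows that $n^{-1}\sum_{i<n}U_iU_{i+k}$ has mean $2v\rho^k+O(1/T)$. The second relation and \eqref{eq:wick} show that its variance is $O(1/T)$. Hence
\[
\frac1n\sum_{i<n}D_iD_{i+k}=2v\rho^k+O_P(T^{-1/2}),\qquad k=0,1.
\]
Taking the ratio gives the result. \qed

\subsection{Proof of Proposition \ref{prop:est}}

Put $y_i=\Delta^{-1/2}Y_{N,i}$ and $\bz_i=\Delta^{-1/2}\bZ_{N,i}$. By \eqref{eq:exact}, as sequences,
\begin{equation}\label{eq:reg}
\bz=\bpsi-V\be,\qquad y=\bz^\top\bth^\Delta+d_N+\xi,\qquad \bSig_{N,n}=\av{\bz\bz^\top}_n.
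\end{equation}
Let $\bz^0=\bpsi^0-V\be$. We first prove that
\begin{gather}
M_N(\bpsi\bpsi^\top+vJ-\bar\bSig)=o_P(T^{1/2}),\label{eq:B1}\\
M_N(\bz\bz^\top-\bpsi\bpsi^\top-vJ)+M_N(\bz^0\xi)=O_P(1),\label{eq:B2}\\
M_N\{(\bz-\bz^0)\xi\}+M_N(d_NV)+\av{d_N^2}_N=o_P(1).\label{eq:B3}
\end{gather}

Let $\Omega(t)=\osc(\bphi,[t,t+\Delta])$. For both regressors, $\|\bff\|_\infty\le\|\bphi\|_\infty$, $\|\bff-\bphi\|\le\Omega$ and $|d_N|\le\|\bmu\|\Omega$. By \eqref{eq:window} and \eqref{eq:osc},
\begin{equation}\label{eq:Omega}
\|g\|\le\Omega\quad\Longrightarrow\quad M_N(g)\le2T^{1/2}\omega_\bphi(\Delta)+CT^{\gamma-1/2}.
\end{equation}
For the averaged regressors, set $\zeta_N=k_{\tilde\rho_N}-k_\rho$. Since $\rho$ is bounded away from $0$, Proposition \ref{prop:pilot} gives
\begin{equation}\label{eq:zeta}
\bff-\bff^0=\int_0^1\zeta_N(u)\bphi(\cdot+\Delta u)du,\qquad \int_0^1\zeta_N=0,\qquad \|\zeta_N\|_\infty=O_P(T^{-1/2}).
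\end{equation}
In particular, $\|d_N\|_\infty=O_P(T^{-1/2})$ for these regressors.

If $\Delta\to0$, then $\bpsi\bpsi^\top$ differs by at most $C\Omega$ from the integrand in \eqref{eq:Sigma}. So \eqref{eq:B1} follows from \eqref{eq:Omega} and Lemma \ref{lem:det}(b). If $\Delta$ is fixed, it follows from \eqref{eq:zeta}, \eqref{eq:Mprop} and Lemma \ref{lem:det}(d).

For the averaged regressors and $x\in\{V,\xi\}$, Lemma \ref{lem:max} and \eqref{eq:zeta} give
\[
M_N\{(\bff-\bff^0)x\}\le\|\zeta_N\|_\infty\int_0^1M_N\{\bphi(\cdot+\Delta u)x\}du=O_P(T^{-1/2}).
\]
This inequality is pathwise, so the dependence of $\tilde\rho_N$ on the data plays no role. It proves \eqref{eq:B3} for these regressors. For the Euler regressors, $\bz=\bz^0$, and \eqref{eq:osc} bounds $\Delta$ times the sum of $d_N^2$ over $n$ consecutive indices by $C\omega_\bphi(\Delta)(t_n+1)$. Then \eqref{eq:B3} follows from the last claim of Lemma \ref{lem:max}. In both cases, \eqref{eq:B2} follows from Lemma \ref{lem:max}, the last display, and the identity
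\[
\bz\bz^\top-\bpsi\bpsi^\top-vJ=(V^2-v)J-V(\bpsi\be^\top+\be\bpsi^\top).
\]

The uniform convergence of $\bSig_{N,n}$ now follows from \eqref{eq:Mprop}, \eqref{eq:B1} and \eqref{eq:B2}. Also, $\|\bb_N\|\le O_P(1)\av{d_N^2}_N^{1/2}$, which gives both claims on $\bb_N$. Put $\bbeta_N=\hat\bth_N-\bth^\Delta$. By \eqref{eq:reg} and \eqref{eq:r},
\[
\bSig_{N,N}(\bbeta_N-\bb_N)=\av{\bz\xi}_N-\av{d_NV}_N\be-\av{\bz\bz^\top-\bpsi\bpsi^\top-vJ}_N\bb_N=O_P(T^{-1/2}).
\]
This is the expansion of $\hat\bth_N$. The claim on $\hat\sigma_N$ follows from the law of large numbers and
\[
\frac1N\sum_{i\le N}(\hat\epsilon_{N,i}-\epsilon_{N,i})^2\le2\Delta\{\av{d_N^2}_N+\bbeta_N^\top\bSig_{N,N}\bbeta_N\}=o_P(1).
\]

Finally, \eqref{eq:B1} gives $A_N(\bpsi r_N)\le A_N(\bpsi d_N)+o_P(T^{1/2})\|\bb_N\|$. For the Euler regressors, this is $o(T^{1/2})$ by \eqref{eq:Omega}. For the averaged regressors, it remains to show that $A_N(\bpsi d_N)=o_P(1)$. If $\Delta\to0$, this follows from \eqref{eq:Omega}, because \eqref{eq:zeta} implies $|d_N|\le C\|\zeta_N\|_\infty\Omega$. If $\Delta$ is fixed, a Taylor expansion of $k_x$ at $x=\rho$ gives, uniformly in time,
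\[
\bpsi d_N=(\tilde\rho_N-\rho)g+O_P(T^{-1}),\qquad
g=-\bpsi^0\int_0^1\partial_xk_x(u)\big|_{x=\rho}(\bmu^\Delta)^\top\bphi(\cdot+\Delta u)du.
\]
The function $g$ is fixed and continuous, so $A_N(g)=o(T^{1/2})$ by Lemma \ref{lem:det}(d). By \eqref{eq:Mprop}, the remainder contributes $O_P(T^{-1/2})$. \qed

\section{Proofs for the test statistics}

\subsection{Proofs of Theorems \ref{thm:iff} and \ref{thm:avg}}\label{app:iff}

Set
\[
\dS_N^Q=\sup_{K\ge1}\frac{|\hat Q(N,K)|}{\hat\sigma_Ng_1(N,K)},\qquad \dS_N^\Gamma=\sup_{K\ge1}\frac{\|\hat\bGam(N,K)\|}{\hat\sigma_N\ell_\gamma(K/N)}.
\]
The variable $\dS^{(k)}$ is the norm of a nondegenerate centred Gaussian element of a separable Banach space. It is therefore integrable, its distribution function is continuous, and $\dP\{\dS^{(k)}<\varepsilon\}>0$ for all $\varepsilon>0$ \citep{Bog}. In particular, \eqref{eq:limQ} and \eqref{eq:limG} are equivalent to the convergence in law of $\dS_N^Q$ to $\dS^{(1)}$ and of $\dS_N^\Gamma$ to $\dS^{(p+1)}$, respectively.

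\smallskip\noindent\emph{Step 1: expansion.}
Let $\bR_K=\cD_K\{\bz(y-\bz^\top\hat\bth_N)\}$. The normal equations give $\av{\bz(y-\bz^\top\hat\bth_N)}_n=\bSig_{N,n}(\hat\bth_n-\hat\bth_N)$, which vanishes at $n=N$. Since the first coordinate of $\bz$ is $1$,
\begin{equation}\label{eq:ident}
\frac{\hat Q(N,K)}{g_1(N,K)}=\be_1^\top\bR_K,\qquad \frac{\hat\bGam(N,K)}{\ell_\gamma(K/N)}=\bSig_{N,N}^{1/2}\bSig_{N,N+K}^{-1}\bR_K.
\end{equation}
By \eqref{eq:reg},
\[
\bz(y-\bz^\top\hat\bth_N)=\bz^0\xi+\bpsi r_N+(\bz-\bz^0)\xi-d_NV\be-\bpsi\bpsi^\top(\bbeta_N-\bb_N)-(\bz\bz^\top-\bpsi\bpsi^\top)\bbeta_N.
\]
By \eqref{eq:B1}--\eqref{eq:B3} and Proposition \ref{prop:est}, the values of $A_N$ on the last four terms are $o_P(1)$, $o_P(1)$, $o_P(T^{1/2})O_P(T^{-1/2})$ and $O_P(1)o_P(1)$. Hence
\begin{equation}\label{eq:exp}
\sup_{K\ge1}\|\bR_K-\cD_K(\bz^0\xi)-\cD_K(\bpsi r_N)\|=o_P(1).
\end{equation}

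\smallskip\noindent\emph{Step 2: the martingale term.}
Let $W_N(s)=\sigma_\Delta^{-1}N^{-1/2}\sum_{i\le Ns}\bz_i^0\epsilon_{N,i}$. Its predictable covariation is $N^{-1}\sum_{i\le Ns}\bz_i^0\bz_i^{0\top}$. This tends in probability to $s\bar\bSig$, by the proofs of \eqref{eq:B1} and \eqref{eq:B2} with $\bff^0$ and $\lfloor Ns\rfloor$ in place of $\bff$ and $N$. The sum of the fourth moments of the increments up to time $s$ is $O(1/N)$. These two facts are the conditions of the martingale functional central limit theorem \citep[Theorem VIII.3.33]{JS}. So $W_N$ converges in law to $\bar\bSig^{1/2}W$, where $W$ is a standard Brownian motion in $\dR^{p+1}$.

Define $G_N(u)=\cD_K(\bz^0\xi)/\sigma_\Delta$ for $u_K\le u<u_{K+1}$, and $G_N(u)=0$ for $u<u_1$. By \eqref{eq:w},
\[
G_N(u_K)=\frac{W_N(1+K/N)-W_N(1)}{(1+K/N)u_K^\gamma}-u_K^{1-\gamma}W_N(1).
\]
By \eqref{eq:tails}, the first term is uniformly small in mean near $u=0$ and $u=1$. In particular, we may set $G_N(1)=G_N(1-)=-W_N(1)$. On compact subsets of $(0,1)$ we apply the continuous mapping theorem, noting that $u_{K+1}-u_K\le1/N$. It follows that $G_N$ converges in law in $D[0,1]$ to the continuous process $\bar\bSig^{1/2}\dB_{p+1}(u)/u^\gamma$, taken to be $0$ at $u=0$, where
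\[
\dB_{p+1}(u)=(1-u)W\{1/(1-u)\}-W(1).
\]
By time inversion and reversal, $\dB_{p+1}$ is a standard Brownian motion on $[0,1]$.

\smallskip\noindent\emph{Step 3: sufficiency.}
Let $(\dS_N,\Pi,k)$ stand for $(\dS_N^Q,\be_1^\top,1)$ or $(\dS_N^\Gamma,\bar\bSig^{-1/2},p+1)$. In both cases, $\Pi\bar\bSig\Pi^\top=I_k$. Put $\mathbf m_K=\Pi\cD_K(\bpsi r_N)/\sigma_\Delta$ and $m_N^*=\sup_K\|\mathbf m_K\|$. Up to factors bounded above and below, $m_N^*$ equals $A_N(r_N)$ in the first case and $A_N(\bpsi r_N)$ in the second. By \eqref{eq:ident}, \eqref{eq:exp} and Proposition \ref{prop:est},
\begin{equation}\label{eq:rep}
\dS_N=\{1+o_P(1)\}\sup_{K\ge1}\|\Pi G_N(u_K)+\mathbf m_K\|+o_P(1).
\end{equation}
If $m_N^*=o_P(1)$, Step 2 shows that $\dS_N$ converges in law to $\dS^{(k)}$. This proves the sufficiency in Theorem \ref{thm:iff}. Together with the last claim of Proposition \ref{prop:est}, it proves Theorem \ref{thm:avg}. If $m_N^*\to\infty$, then \eqref{eq:rep} gives $\dS_N\to\infty$ in probability.

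\smallskip\noindent\emph{Step 4: necessity.}
For the Euler regressors, $\mathbf m_K$ is deterministic. Suppose that $\dS_N$ converges in law to $\dS^{(k)}$ but that $m_N^*$ does not tend to $0$. By Step 3, $m_N^*$ is bounded, so $m_N^*\to m^*\in(0,\infty)$ along a subsequence. Define
\[
\dS_N^\pm=\sup_{K\ge1}\|u_K^{-\gamma}\dB_k(u_K)\pm\mathbf m_K\|.
\]
By Skorokhod's representation theorem, copies of $\Pi G_N$ converge uniformly, almost surely, to $\dB_k(u)/u^\gamma$. Hence \eqref{eq:rep} implies that $\dS_N^+$ converges in law to $\dS^{(k)}$. By symmetry, $\dS_N^-$ has the same law as $\dS_N^+$. Both are at most $\dS^{(k)}+m_N^*$, so $E\dS_N^\pm\to E\dS^{(k)}$. On the other hand, the triangle inequality gives
\[
\tfrac12(\dS_N^++\dS_N^-)\ge\max\Big\{\sup_Ku_K^{-\gamma}\|\dB_k(u_K)\|,\ m_N^*\Big\}.
\]
In the limit, $E\dS^{(k)}\ge E\max(\dS^{(k)},m^*)$. This contradicts $\dP\{\dS^{(k)}<m^*\}>0$. \qed

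\subsection{Proof of Theorem \ref{thm:suff}}\label{app:suff}

By Theorem \ref{thm:iff}, it suffices to show that $A_N(g)\to0$ for $g=\bpsi r_N$. The function $r_N$ and the coordinates of $\bpsi$ have the form $\sum_j\int\varphi_j(\cdot+u)\nu_j(du)$, where the signed measures $\nu_j$ have total variation bounded uniformly in $N$. Such a function is bounded by $C$, and its values of $\cE_m$ and $\omega$ are at most $C$ times those of $\bphi$. Taking products,
\[
\|g\|_\infty\le C,\qquad \cE_{2m}(g)\le C\cE_m(\bphi),\qquad \omega_g\le C\omega_\bphi.
\]
Cases (a), (b) and (c) now follow from the corresponding parts of Lemma \ref{lem:det}.

For (d), we use the classical block argument for sums along a rotation; see \citet[Chapter 2]{KN}. Let $q(n)$ be the least integer $q\ge1$ with $\dist(q\Delta,\dZ)\le1/n$. By Dirichlet's theorem, $q(n)\le n$. Write $q=q(n)$, and let $k$ be an integer nearest to $q\Delta$. By minimality, $k$ and $q$ are coprime. So, for every $x$, the intervals $x+ik/q+[0,1/q)$, $0\le i<q$, partition $\dR/\dZ$. Every point of the $i$th interval is at distance less than $2/q$ from $x+i\Delta$. Therefore
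\[
\Big\|\sum_{0\le i<q}\{g(x+i\Delta)-\bar g\}\Big\|\le q\,\omega_g(2/q)\le Cq^{1/2}.
\]
Let $F(n)=\sup_x\max_{m\le n}\|\sum_{0\le i<m}\{g(x+i\Delta)-\bar g\}\|$. Splitting a sum into blocks of length $q(n)$ and a shorter remainder gives $F(2n)\le F(n)+Cnq(n)^{-1/2}$.

Let $j_0$ be the least integer with $2^{j_0}\ge2/\Delta_N^0$, and set
\[
\Xi_N(\Delta)=(N\Delta_N^0)^{1/2}\sum_{j\ge j_0,\ 2^j\le N}(2^j/N)^{1-\gamma}q(2^j)^{-1/2}.
\]
We use $F(n)\le Cn$ up to $n=2^{j_0}$, and the recursion afterwards. For $K\le N$, this yields
\[
\Delta F(K)\le C\min(t_K,1)+C\Delta\sum_{j\ge j_0,\ 2^j\le K}2^jq(2^j)^{-1/2}\le CT^{1/2}\Big(\frac KN\Big)^\gamma\{T^{\gamma-1/2}+\Xi_N(\Delta)\}.
\]
For $K>N$, we have $F(K)\le2(K/N)F(N)$. By \eqref{eq:w},
\[
A_N(g)\le M_N(g-\bar g)\le C\{T^{\gamma-1/2}+\Xi_N(\Delta)\}.
\]
This tends to $0$ outside $\mathcal X_N=\{\Delta\in[\Delta_N^0,2\Delta_N^0]:\Xi_N(\Delta)>(\Delta_N^0)^{1/4}\}$.

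It remains to bound the size of $\mathcal X_N$. Let $\Delta$ be uniform on $[\Delta_N^0,2\Delta_N^0]$, and let $n\ge2/\Delta_N^0$. The inequality $|q\Delta-k|\le1/n$ forces $1\le k\le3q\Delta_N^0$, and it confines $\Delta$ to an interval of length $2/(qn)$. Hence $\dP\{q(n)\le y\}\le6y/n$ for all $y>0$, and so $Eq(n)^{-1/2}\le Cn^{-1/2}$. Since $\gamma<1/2$, it follows that $E\,\Xi_N(\Delta)\le C(\Delta_N^0)^{1/2}$. Markov's inequality gives the stated fraction. \qed

\subsection{Proof of Theorem \ref{thm:alt}}\label{app:alt}

We may assume that $\mathcal K$ is convex and contains $\bth$. The statements of Proposition \ref{prop:est} that involve only historical data remain valid under $H_1$. For $\bvt\in\mathcal K$, define $v_\bvt$, $\bpsi_\bvt$ and $d_\bvt$ as $v$, $\bpsi$ and $d_N$, with $\bvt$ in place of $\bth$ but with the same $\bff$. Put
\[
S_\bvt=\av{\bpsi_\bvt\bpsi_\bvt^\top}_\infty+v_\bvt J,\qquad H(\bvt)=\av{\bpsi_\bvt d_\bvt}_\infty-S_\bvt\bb_N.
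\]

Fix $N$ and condition on the path up to the change. After the change, \eqref{eq:reg} holds with parameter $\bth_*$. The second moment bounds in the proof of Lemma \ref{lem:max} show that, in probability as $n\to\infty$,
\[
\bSig_{N,n}\to S_{\bth_*},\qquad
\av{\bz(y-\bz^\top\hat\bth_N)}_n\to\mathbf s_N:=S_{\bth_*}(\bth_*^\Delta-\hat\bth_N)+\av{\bpsi_{\bth_*}d_{\bth_*}}_\infty.
\]
By \eqref{eq:ident}, almost surely on the event where the matrices are invertible,
\begin{equation}\label{eq:lower}
\hat\sigma_N\dS_N^Q\ge T^{1/2}|\be_1^\top\mathbf s_N|,\qquad \hat\sigma_N\dS_N^\Gamma\ge T^{1/2}\|\bSig_{N,N}^{1/2}S_{\bth_*}^{-1}\mathbf s_N\|.
\end{equation}
Now let $N\to\infty$. Proposition \ref{prop:est} gives
\begin{equation}\label{eq:sN}
\mathbf s_N=S_{\bth_*}(\bth_*^\Delta-\bth^\Delta)+H(\bth_*)+O_P(T^{-1/2}).
\end{equation}
By \eqref{eq:r}, $\av{\bpsi r_N}_N=vJ\bb_N$, so $H(\bth)=\av{\bpsi r_N}_\infty-\av{\bpsi r_N}_N$. The hypotheses and Proposition \ref{prop:est} then give
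\[
\|H(\bth)\|\le T^{-1/2}A_N(\bpsi r_N)=o_P(\|\bth_*-\bth\|).
\]

The following bounds are uniform in $\bvt\in\mathcal K$ and $\Delta\le1$. The derivatives of $\bpsi_\bvt$ and $S_\bvt$ in $\bvt$ are bounded, and that of $\bvt^\Delta-\bvt$ is $O(\Delta)$. Both $d_\bvt$ and its derivative in $\bvt$ are bounded by $C\Omega$, because the derivative of $k_{e^{-a\Delta}}$ in $a$ is bounded and has integral $0$. By \eqref{eq:osc}, $H$ is therefore Lipschitz with constant $C\{\omega_\bphi(\Delta)+\|\bb_N\|\}$. Also by \eqref{eq:osc}, $\|S_{\bth_*}-\bSig_*\|\le C\omega_\bphi(\Delta)$, where $\bSig_*$ is the matrix \eqref{eq:Sigma} for $\bth_*$. Altogether,
\[
\|\mathbf s_N-\bSig_*(\bth_*-\bth)\|\le\big[C\{\Delta+\omega_\bphi(\Delta)\}+o_P(1)\big]\|\bth_*-\bth\|.
\]
The eigenvalues of $\bSig_*$ are bounded away from $0$ and $\infty$ on $\mathcal K$, and
\[
\be_1^\top\bSig_*(\bth_*-\bth)=a(\mu_{1*}/a_*-\mu_1/a).
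\]
With \eqref{eq:lower}, this proves (a). It also proves (b) for all sufficiently small fixed $\Delta$.

Finally, let $\Delta$ be fixed and $a_*=a$. Then $\|d_{\bth_*}\|_\infty$ and $\bb_N$ are $O_P(T^{-1/2})$, and hence so is $H(\bth_*)$. Moreover, $S_{\bth_*}^{-1}=O_P(1)$ by Assumption \ref{hyp:3}(ii) and \eqref{eq:zeta}. So \eqref{eq:sN} gives $S_{\bth_*}^{-1}\mathbf s_N=\frac{1-\rho}{a\Delta}(\bth_*-\bth)+O_P(T^{-1/2})$, and \eqref{eq:lower} applies again. \qed

\subsection{Proofs of Corollary \ref{cor:free} and Theorem \ref{thm:sharp}}\label{app:sharp}

Since $h$ solves \eqref{eq:sde} without noise,
\[
r_N(t)=\frac{h(t+\Delta)-h(t)}\Delta-\bpsi(t)^\top(\bth^\Delta+\bb_N).
\]
The first term is bounded and its sums telescope, so its aliasing index tends to $0$ by \eqref{eq:window}. Let $\bmu_N$ consist of the first $p$ coordinates of $\bth^\Delta+\bb_N$. Then $\bmu_N\to\bmu$ and
\begin{equation}\label{eq:reduce}
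|A_N(r_N)-A_N(\bmu_N^\top\bphi)|\le CA_N(h)+o(1).
\end{equation}
Take $h'=\bmu^\top\bphi-ah$ everywhere. The error of the trapezoidal rule for $h$ on $[t_i,t_{i+1}]$ is
\[
\Big|\int_{t_i}^{t_{i+1}}(t_i+\Delta/2-s)h'(s)ds\Big|\le\Delta^2\osc(h',[t_i,t_{i+1}]).
\]
Over any block, the trapezoidal sum and the left Riemann sum differ by at most $\Delta\|h\|_\infty$. By \eqref{eq:osc}, we may apply \eqref{eq:window} to $h-\bar h$ with $\varepsilon=\Delta\omega_{h'}(\Delta)$. This gives
\begin{equation}\label{eq:Ah}
A_N(h)=o(1+T^{1/2}\Delta).
\end{equation}

If $T\Delta^2=O(1)$, we conclude that $A_N(r_N)=A_N(\bmu_N^\top\bphi)+o(1)$. So $A_N(\bphi)\to0$ implies \eqref{eq:limQ}. Conversely, suppose that \eqref{eq:limQ} holds when $\bmu$ is the $j$th coordinate vector. Then $A_N(\varphi_j)\le o(1)\{1+A_N(\bphi)\}$ by Theorem \ref{thm:iff}. Since $A_N(\bphi)$ is finite, summing over $j$ proves Corollary \ref{cor:free}.

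\smallskip\noindent\emph{Resonant designs.}
Fix $\delta>1$. For a large integer $q$, put $T_q=q^{1/(\delta-1)}$. The function $qT-T^\delta$ vanishes at $T_q$ and exceeds $1$ at $T_q/2$. Choose $T\in[T_q/2,T_q]$ at which it equals $1$. With $N=\lfloor T^\delta\rfloor$,
\[
\lambda:=qT-N\in[1,2),\qquad qt_i=i+\lambda i/N,\qquad q\Delta\to1.
\]
Let $\chi$ be either $\cos(2\pi\,\cdot)$ or the periodic square wave equal to $1$ on $[0,1/2)$ and $-1$ on $[1/2,1)$. Put $m_\lambda(x)=(\lambda x)^{-1}\int_0^{\lambda x}\chi$. As $x$ runs through $[1,2]$, $\lambda x$ covers a full period and stays below $4$. So $m_\lambda$ takes the value $0$ and a value at least $1/(8\pi)$. Hence
\begin{equation}\label{eq:beat}
\sup_{1\le x\le2}|m_\lambda(x)-m_\lambda(1)|\ge\frac1{16\pi}>\frac1{60}.
\end{equation}
We will also use the bound $A_N(g)\ge T^{1/2}\max_{N\le n\le2N}|\av{g}_n-\av{g}_N|$, which holds because $\ell_\gamma\le1$.

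\smallskip\noindent\emph{Cases (a) and (c).}
Let $\varphi_2(t)=\sum_{j\ge1}\kappa_j\cos(2\pi q_jt)$, normalized so that $\sum\kappa_j^2=2$. In case (a), take $q_j=j!$ and $\kappa_j$ proportional to $q_j^{-s}$, so that $\cE_m(\bphi)=O(m^{-s})$. In case (c), take $q_j=2^{j!}$ and $\kappa_j$ proportional to $1/j!$. In both cases, $q_{j-1}/q_j\to0$ and $\sum_{i>j}\kappa_i=o(\kappa_j)$.

Use the resonant design with $q=q_j$, and let $j\to\infty$. By Lemma \ref{lem:det}(a), the sum of the terms of frequency below $q_j$ has aliasing index $o(1)$. By \eqref{eq:Mprop}, the sum of those above $q_j$ has index $o(T^{1/2}\kappa_j)$. For $N\le n\le2N$,
\[
\av{\cos(2\pi q_j\,\cdot)}_n=m_\lambda(n/N)+O(1/N).
\]
So \eqref{eq:beat} gives $A_N(\varphi_2)\ge T^{1/2}\kappa_j/60-o(1)$.

The nonconstant Fourier coefficients of $h$ are those of $\mu_2\varphi_2$ divided by $a+2\pi\mathrm{i}k$. The same splitting therefore gives $A_N(h)=o(1+T^{1/2}\kappa_j)$. By \eqref{eq:reduce}, for some $c_0>0$,
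\[
A_N(r_N)\ge c_0\,\kappa_jq_j^{1/(2\delta-2)}-o(1).
\]
In case (a), this tends to infinity if $\delta<\delta_*$, and it is bounded away from $0$ if $\delta=\delta_*$. In case (c), it tends to infinity for every $\delta$.

\smallskip\noindent\emph{Case (b).}
Let $\varphi_2=\chi$ be the square wave, and let $q\to\infty$ through odd integers. Counting signs shows that, for every integer $m$ and real $y$,
\[
\sum_{i=m}^{m+q-1}\chi\Big(\frac{i+y}q\Big)=\chi(y).
\]
Each summand is constant in $y$ on each interval $[k/2,(k+1)/2)$, $k\in\dZ$. Now $t_i=(i+y_i)/q$ with $y_i=\lambda i/N$. For $N\le n\le2N$, split the indices $0\le i<n$ into blocks of length $q$ and a remainder. On all but a bounded number of blocks, the $y_i$ lie in a single one of these intervals, and then $\sum\chi(t_i)=q^{-1}\sum\chi(y_i)$ over the block. Hence
\[
\av{\varphi_2}_n=q^{-1}m_\lambda(n/N)+O(q/N),\qquad q/N=O(1/T).
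\]
By \eqref{eq:beat}, \eqref{eq:reduce} and \eqref{eq:Ah}, $A_N(r_N)\ge c_0q^{1/(2\delta-2)-1}-o(1)$ for some $c_0>0$. This tends to infinity if $\delta<3/2$, and it is bounded away from $0$ if $\delta=3/2$.

In all three cases, the conclusion follows from Theorem \ref{thm:iff} and $A_N(\bpsi r_N)\ge A_N(r_N)$. \qed

\end{document}
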